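# A FINITE-SAMPLE DOMAIN GENERALIZATION BOUND THAT IS ASYMPTOTICALLY EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rademacher bounds for domain generalization (DG) certify performance on unseen domains using only $m$ examples from each of $n$ training domains. They hold for every model class, but they overestimate the generalisation gap by a factor that does not tend to one. We present a bound that is also observable and valid at every sample size, for every class and environment. It is at most $1+\theta$ times the best bound available to someone who knows the environment, plus an observable remainder, for any prescribed $\theta>0$. For classes of finite pseudo-dimension, its ratio to that optimum tends to one in every non-degenerate environment whenever $m=o(n)$. For bounded $m$ the same holds for every Donsker class. No generally valid bound can achieve this when $m\gg n$. The proof iterates the symmetrisation argument, so that its factor of two is paid only on the disagreement between two halves of the training domains.

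## 1 INTRODUCTION

A deployed model often meets data distributions that were absent from its training set. Domain generalisation describes this situation by drawing the training and test domains from a common environment (3). The main theorem of (1) bounds the expected risk on a new domain by the training risk, two Rademacher complexities and two confidence terms. It applies to any environment and any model class, and each term can be evaluated from data.

That generality has three costs. The leading complexity term uses one example per domain, so it cannot detect that domains are similar. Symmetrisation doubles the complexity. The confidence terms assume the largest possible variance. Known techniques reduce the first and third costs, but the factor of two is necessary for classes that memorise their training domains, and general-purpose Rademacher bounds therefore charge it to every class.

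Our first contribution is to show that the data can certify when this factor is unnecessary. We compare the regularised Rademacher complexities of one half of the domains with the regularised Gaussian complexities of the other half. Their largest disagreement controls the distance between the true distribution of the generalisation gap and a bootstrap estimate of it. The inequality has explicit constants and no entropy or symmetry assumption.

Secondly, we turn this into a generalisation bound and compare it with the exact $(1-\delta)$-quantile of the gap on the problem at hand.

In summary: (i) One observable bound is both valid in finite samples for all classes and asymptotically exact for the usual ones. (ii) The coefficient of the complexity falls from two to one, with a remainder of order $(d/n)^{3/4}$, up to logarithms, in pseudo-dimension $d$. (iii) The bound attains the rate $(mn)^{-1/2}$ when risks do not vary across domains, without being told so. (iv) It does so for $m=o(n)$, and no valid bound can do so for $m\gg n$.

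## 2 RELATED WORK

**Theoretical Analysis of the DG Setting** We use the formulation of (3) and improve Theorem 2 of (1). The later paper (2) adds minimax lower bounds and restricted families of environments. Its high-probability bound for covariate shift is stated with a confidence term of order $(mn)^{-1/2}$, which by Proposition 1 below cannot hold for all $m$. The bound of (4) refines the confidence term under a curvature assumption. It keeps the factor of two and evaluates its domain-level complexity on the unobserved source distributions. The characterisation in (5) concerns a different objective, low error on most domains. Treating a whole per-domain sample as one observation, as we do, is standard in meta-learning (6).

**Data-Dependent Bounds** The bounds of (7) have been sharpened through self-bounding functions, empirical centring and variance estimates (8; 9; 10). These refinements keep the symmetrisation factor. The resampling bounds of (12) and (11) avoid it for symmetrically distributed observations, an assumption that losses rarely satisfy.

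**Bootstrap Approximation** The bootstrap is asymptotically exact for Donsker classes (13), but this gives no guarantee at a fixed sample size. Finite-sample couplings are available under entropy conditions on the class (14). For one bounded mean, (15) and (16) give intervals that are both always valid and asymptotically efficient. These works are the closest to ours. We know of no earlier bound that is valid for arbitrary classes and exact for all Donsker classes.

From (15) we take the idea of spending a little confidence to bound the true quantile. Theorem 1 uses Lindeberg's replacement method. It was suggested by the Kac–Bernstein theorem, which characterises Gaussians by the independence of sums and differences. The soft-maximum calculations in Appendix C follow (17; 14), and are used only to estimate the remainder.

## 3 BOUNDING RISK FOR DOMAIN GENERALIZATION

**I.i.d. learning.** Let $\mathcal F$ be a model class, taken countable to avoid questions of measurability. Write $\ell_f(z)=\ell(f(x),y)\in[0,1]$ for the loss on $z=(x,y)$. No Lipschitz condition is needed. The risk on a distribution $p$ is $L_p(f)$, and $\hat L_p(f)$ is the average loss on $m$ independent examples. The empirical Rademacher complexity of $z_1,\dots,z_k$ is
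$$\hat{\mathcal R}_k=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_i\ell_f(z_i),$$
where the $\sigma_i$ are independent uniform signs.

**Domain generalisation.** Domains $p_1,\dots,p_n$ are drawn independently from an environment $\mathcal E$, and each supplies $m$ examples. Define
$$L^{\mathcal E}(f)=\mathbb E_{p\sim\mathcal E}L_p(f),\qquad \hat L^{\mathcal E}(f)=\frac1n\sum_{j=1}^n\hat L_{p_j}(f),\qquad \Phi=\sup_{f\in\mathcal F}\big(L^{\mathcal E}(f)-\hat L^{\mathcal E}(f)\big).$$
Theorem 2 of (1) states that, with confidence $1-\delta$,
$$\Phi\le 2\hat{\mathcal R}_{mn}+2\hat{\mathcal R}_n+3\sqrt{\frac{\ln(4/\delta)}{2mn}}+3\sqrt{\frac{\ln(4/\delta)}{2n}},\tag{1}$$
where $\hat{\mathcal R}_n$ uses the first example of each domain. The smallest number that could replace the right-hand side, given full knowledge of $\mathcal E$, is
$$Q(\delta)=\min\{x:\ \mathbb P(\Phi>x)\le\delta\}.$$
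This is our benchmark.

**Resampling the domains.** Assume $n=4N$. Otherwise, omitting up to three domains changes $\hat L^{\mathcal E}$ by at most $3/n$. We regard functions of $f$ as vectors with the supremum norm $\|\cdot\|$. Pair the domains and set
$$D_i=\tfrac12\big(\hat L_{p_{2i}}-\hat L_{p_{2i-1}}\big),\qquad V=\frac1N\sum_{i=1}^N\sigma_iD_i,\qquad W=\frac1N\sum_{i=1}^Ng_iD_{N+i},$$
where the $g_i$ are independent standard Gaussians. Thus $V$ uses the first half of the domains and $W$ the second.

A *regulariser* is any function $\Omega:\mathcal F\to(-\infty,\infty]$ that is bounded below. Define
$$h_\Omega(x)=\max\Big\{0,\ \sup_f\big(x(f)-\Omega(f)\big)\Big\},\qquad \hat\Delta=\sup_\Omega\big|\mathbb E_\sigma h_\Omega(V)-\mathbb E_g h_\Omega(W)\big|.$$
The *disagreement* $\hat\Delta$ depends only on the training losses. It is measurable because the supremum can be restricted to regularisers that are rational on a finite set and infinite elsewhere.

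### 3.1 Environment-Dependent Generalisation Bound

We first bracket the generalisation gap using the expected disagreement.

**Theorem 1.** *Fix the second half of the data, and let $\Delta$ be the expectation of $\hat\Delta$ over the first half. Let $\bar X_n$ be the vector $L^{\mathcal E}-\hat L^{\mathcal E}$ for a fresh training set. For every regulariser $\Omega$ and integer $l\ge0$,*
$$\mathbb E_g h_\Omega\Big(\sqrt{\tfrac{1-2^{-l}}2}\,W\Big)-l\Delta\ \le\ \mathbb E\, h_\Omega(\bar X_n)\ \le\ \mathbb E_g h_\Omega\Big(\sqrt{\tfrac{1+2^{-l}}2}\,W\Big)+(l+2)\Delta .$$

The proof is in Appendix A.1. The case $l=0$ is ordinary symmetrisation. Each further step halves the excess variance at a cost of $\Delta$, and the Gaussian vectors on both sides approach $W/\sqrt2$. The result is not yet usable, because $\Delta$ depends on the environment.

### 3.2 Environment-Independent Generalisation Bound

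Let $\Phi^*=\sup_fW(f)/\sqrt2$ be the bootstrap gap. Its quantiles and Gaussian complexity are
$$\hat Q(\alpha)=\min\{x:\mathbb P_g(\Phi^*>x)\le\alpha\},\qquad \hat{\mathcal G}=\mathbb E_g\max\{0,\Phi^*\}.$$
Fix $\delta\in(0,1)$ and $0<\gamma\le\delta/2$. Put $u=\ln(1/\gamma)$ and $k=\lceil\sqrt{Nu}\,\rceil$. The largest Rademacher complexity carried by $k$ pairs is
$$\hat{\mathcal M}=\max_{I\subseteq\{1,\dots,N\},\ |I|\le k}\ \mathbb E_\sigma\Big\|\frac1N\sum_{i\in I}\sigma_iD_i\Big\|.$$
Define the remainders
$$\hat\varepsilon=6(\hat\Delta+\hat{\mathcal M})+\frac{3u}N,\qquad \hat\rho=\min_{l=0,1,\dots}\big\{(l+2)\hat\varepsilon+2^{-l}\hat{\mathcal G}\big\},$$
and the bound
$$\hat B(\delta)=\inf_{0<t<\delta-\gamma}\Big\{\hat Q(\delta-\gamma-t)+\frac{2\hat\rho}t\Big\}.$$

**Theorem 2.** *The following hold for every environment, class, $m$ and $n=4N$.*

*(a) With confidence at least $1-\delta$, every $f\in\mathcal F$ satisfies*
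$$L^{\mathcal E}(f)\le\hat L^{\mathcal E}(f)+\hat B(\delta).$$

*(b) Let $\delta<1/2$ and $\theta>0$. There are $\gamma_0,C>0$, depending only on $\delta$ and $\theta$, such that if $\gamma\le\gamma_0$ then, with confidence at least $1-\gamma$,*
$$Q(\delta)\ \le\ \hat B(\delta)\ \le\ (1+\theta)\,Q(\delta)+C\hat\varepsilon .$$

The proof is in Appendix A.2.

**Discussion** Part (a) has the same scope as Equation 1. Part (b) compares the bound with the optimum for the actual environment and class. Since $\hat\varepsilon$ is observed, the data also reveal when the bound is nearly optimal.

A remainder is unavoidable. Let each domain be a point mass at a uniformly random one of $n^2$ inputs, with a constant label, and let $\mathcal F$ contain all binary classifiers. Under the zero-one loss $\Phi\ge1-1/n$, whereas $\Phi^*\le\sum_i|g_i|/(2\sqrt2N)$, which tends to $1/(2\sqrt\pi)<0.29$. The uncorrected bootstrap bound then fails with probability tending to one.

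### 3.3 Bounding the Excess Risk of ERM

The same argument bounds the excess risk of an empirical risk minimiser $\hat f$. It also gives bounds in the form of Equation 1.

**Corollary 1.** *(a) With confidence at least $1-\gamma$,*
$$\mathbb E[L^{\mathcal E}(\hat f)]-\inf_fL^{\mathcal E}(f)\le\hat{\mathcal G}+\hat\rho .$$

*(b) With $\gamma=\delta/2$ and confidence at least $1-\delta$,*
$$\Phi\le\hat{\mathcal G}+\hat\rho+\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

*(c) Let $\delta'=\delta-(\delta/4)^4$ and $\gamma\le\delta'/2$. With confidence at least $1-\delta$,*
$$\Phi\le\min\Big\{\hat B(\delta'),\ 2\hat{\mathcal R}_n+3\sqrt{\frac{\ln(4/\delta)}{2n}}\Big\}.$$

The proof is in Appendix B.

**Discussion** Parts (a) and (b) have one complexity term with coefficient one, followed by the remainder. Part (c) is strictly smaller than Equation 1 on every training set, at the same confidence. The adjustment from $\delta$ to $\delta'$ is below $3\times10^{-8}$ when $\delta=0.05$.

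## 4 INSTANTIATING THE BOUND

We now ask when the remainder is negligible, and how far any bound can benefit from more examples per domain.

### 4.1 From Validity to Exactness

Let $\mu=\mathbb E_{p\sim\mathcal E}\,p$ be the pooled distribution. The loss class $\{\ell_f\}$ is *Donsker* if it satisfies the uniform central limit theorem under $\mu$. Examples include classes of finite pseudo-dimension, and norm-bounded linear models with bounded features in a separable Hilbert space and a Lipschitz margin loss (19).

**Theorem 3.** *(a) If the loss class has pseudo-dimension at most $d\ge1$, then for every environment and every $m$,*
$$\mathbb E\hat\varepsilon\le C\Big[\Big(\frac{d\ln n+u}{n}\Big)^{3/4}+\frac un\Big],$$
*where $C$ is a universal constant.*

*(b) Fix $\mathcal E$, $\mathcal F$ and $\delta<1/2$, and suppose that some $\ell_f$ has positive variance under $\mu$. Let $n\to\infty$ with $m=o(n)$ and $\gamma=m/n$. Then*
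$$\hat B(\delta)/Q(\delta)\to1\quad\text{in probability}$$
*in each of the following cases:*

- *the loss class has finite pseudo-dimension;*
- *the loss class is Donsker, and either $m$ is bounded or $\operatorname{Var}_{p\sim\mathcal E}L_p(f)>0$ for some $f$.*

The proof is in Appendix C.

**Discussion** For a Donsker class, let $w=\lim\sqrt n\,\mathbb E\hat{\mathcal R}_n$. The expected right-hand side of Equation 1, multiplied by $\sqrt n$, is asymptotically at least $2w+3\sqrt{\ln(4/\delta)/2}$. By convexity, $\mathbb E\Phi$ is at most its value for $m=1$. The uniform central limit theorem and McDiarmid's inequality then give $\limsup\sqrt n\,Q(\delta)\le w+\sqrt{\ln(1/\delta)/2}$. In every case of part (b), our bound is therefore asymptotically less than half of Equation 1.

The gain is larger when domains are similar. If the pseudo-dimension is finite and risks do not vary across domains, $Q(\delta)$ has order $(mn)^{-1/2}$, so the gain has order $\sqrt m$.

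The class may also grow with $n$. Take $\gamma=1/n$ and suppose $Q(\delta)\ge c\sqrt{d/n}$ for a fixed $c>0$. Theorems 2(b) and 3(a) then give exactness whenever $d=o(n/\ln^3n)$.

### 4.2 The Limit on Examples per Domain

The order of the restriction on $m$ cannot be improved.

**Proposition 1.** *Let $\delta\le1/4$. There is a class with one model and an environment $\mathcal E_0$ with the following property. If a statistic $B$ satisfies $\mathbb P(\Phi>B)\le\delta$ in every covariate shift environment, then under $\mathcal E_0$,*
$$\mathbb P\Big(B\ge\frac1{8n}\Big)\ge\frac16,\qquad\text{although}\qquad Q(\delta)\le\sqrt{\frac{\ln(1/\delta)}{2mn}}.$$

The proof is in Appendix D. A valid bound must allow for a rare domain that has not been sampled, and more examples from the sampled domains cannot exclude it.

## 5 CONCLUSION

A DG bound can hold for every class and environment and still be asymptotically equal to the best bound for the problem at hand. The loss from symmetrisation can be confined to an observable disagreement between two halves of the training domains.

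We have not optimised the constants or run experiments. The remainder is small only when there are many domains, so the result does not give useful guarantees for benchmarks with a handful of them. Computing $\hat\Delta$ exactly may be expensive. Any upper bound on $\hat\varepsilon$ preserves validity, and Equations 7 and 8 give one from any cover of the class, even one chosen after seeing the data.

## A PROOF OF MAIN RESULTS

Put $X_j=L^{\mathcal E}-\hat L_{p_j}$ and $\bar X_M=\frac1M\sum_{j\le M}X_j$. The $X_j$ are i.i.d. with mean zero. Also $D_i=\frac12(X_{2i-1}-X_{2i})$ and $\|D_i\|\le\frac12$.

Each $h_\Omega$ is convex and 1-Lipschitz. For bounded vectors $x,y$ and $c>0$,
$$h_\Omega(y+cx)=c\,h_{(\Omega-y)/c}(x),\qquad h_\Omega(x+y)\le h_\Omega(x)+h_0(y).\tag{2}$$

### A.1 Proof of Unobservable Bound

*Proof of Theorem 1.* The law of $W$ is fixed. We use a fresh infinite sequence of domains, independent of $W$, and write $h=h_\Omega$.

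*Replacement.* Split the first $2rN$ domains into $r$ groups of $N$ pairs. Let $V_s$ be the analogue of $V$ for group $s$, with its own signs. Let $\hat\Delta_s$ be its disagreement with $W$, so that $\mathbb E\hat\Delta_s=\Delta$. Let $Y$ be a random vector with $\mathbb E\|Y\|<\infty$, such that $Y$ and the domain samples are jointly independent of the signs and of $W$. Then for $c>0$,
$$\Big|\mathbb Eh\Big(Y+\frac cr\sum_{s=1}^rV_s\Big)-\mathbb Eh\Big(Y+\frac c{\sqrt r}W\Big)\Big|\le c\Delta.\tag{3}$$
To see this, replace the $V_s$ one at a time by independent copies of $W$. At step $s$, condition on the domain samples, on $Y$ and on the other summands. The first identity in Equation 2 absorbs these into the regulariser, so the conditional expectation changes by at most $(c/r)\hat\Delta_s$. Take expectations and sum over $s$. The sum of the $r$ copies has the law of $\sqrt r\,W$, which proves Equation 3.

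*Doubling.* The vector $\frac12(X_{2i-1}+X_{2i})+\sigma_iD_i$ equals $X_{2i-1}$ or $X_{2i}$, according to the sign. Hence $\bar X_{2rN}+\frac1r\sum_sV_s$ has the law of $\bar X_{rN}$. For any independent Gaussian vector $Y'$ with $\mathbb E\|Y'\|<\infty$, Equation 3 with $Y=Y'+\bar X_{2rN}$ gives
$$\big|\mathbb Eh(Y'+\bar X_{rN})-\mathbb Eh(Y'+\bar X_{2rN}+W/\sqrt r)\big|\le\Delta .$$
Apply this for $r=4,8,\dots,4\cdot2^{l-1}$, with a new copy of $W$ each time and $Y'$ the sum of the Gaussian terms already produced. The values of $1/r$ sum to $a^2=(1-2^{-l})/2$, so
$$\big|\mathbb Eh(\bar X_n)-\mathbb Eh(\bar X_{2^ln}+aW)\big|\le l\Delta.\tag{4}$$

*Last step.* Jensen's inequality gives $\mathbb Eh(\bar X_{2^ln}+aW)\ge\mathbb Eh(aW)$. With Equation 4 this is the lower bound.

For the upper bound, take $r=4\cdot2^l$ and an independent copy $\bar X'_{rN}$. The difference $\bar X_{rN}-\bar X'_{rN}$ has the law of $\frac2r\sum_sV_s$. By Jensen's inequality and Equation 3 with $c=2$,
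$$\mathbb Eh(\bar X_{rN}+aW)\le\mathbb Eh\Big(aW+\frac2r\sum_sV_s\Big)\le\mathbb Eh\big(\sqrt{a^2+4/r}\;W\big)+2\Delta .$$
Since $a^2+4/r=(1+2^{-l})/2$, Equation 4 completes the proof. $\square$

### A.2 Proof of Observable Bound

We use three results from (18).

**Bounded differences.** Suppose that changing one of $N$ independent variables changes $H$ by at most $c$. Then $\operatorname{Var}H\le Nc^2/4$, and each tail of $H-\mathbb EH$ beyond $t$ has probability at most $e^{-2t^2/(Nc^2)}$.

**Self-bounding functions.** Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$th. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\operatorname{Var}Z\le\mathbb EZ$ and $\mathbb P(Z\le\mathbb EZ-t)\le e^{-t^2/(2\mathbb EZ)}$.

**Gaussian isoperimetry.** Let $z_\alpha$ be the upper $\alpha$-quantile of a standard Gaussian. If $F$ is an $s$-Lipschitz function of a standard Gaussian vector and $\mathbb P(F>x)\le\alpha$, then $\mathbb P(F>x+s(z_{\alpha'}-z_\alpha))\le\alpha'$ for $\alpha'<\alpha$.

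Applying bounded differences directly to $\hat\Delta$ would cost order $n^{-1/2}$, which is too much for exactness. The next lemma avoids that cost.

**Lemma 1.** *Conditionally on the second half of the data, $\Delta\le\hat\varepsilon$ with probability at least $1-\gamma$.*

*Proof.* Regard $\hat\Delta$ and $\hat{\mathcal M}$ as functions of $D=(D_1,\dots,D_N)$. Suppose that $D$ and $D'$ differ in $H$ positions. Divide those positions into $\lceil H/k\rceil$ sets of size at most $k$. Since each $h_\Omega$ is 1-Lipschitz,
$$\hat\Delta(D)\le\hat\Delta(D')+\lceil H/k\rceil\big(\hat{\mathcal M}(D)+\hat{\mathcal M}(D')\big).\tag{5}$$

Next we check that $Z=2N\hat{\mathcal M}$ is self-bounding. Write $R(I)=2\mathbb E_\sigma\|\sum_{i\in I}\sigma_iD_i\|$, so that $Z=\max_{|I|\le k}R(I)$. Let $Z_i$ be the maximum over sets that omit $i$. Then $0\le Z-Z_i\le2\|D_i\|\le1$. If $I$ attains $Z$, then $Z_i=Z$ for $i\notin I$, and the triangle inequality gives
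$$\sum_{i\in I}Z_i\ge\sum_{i\in I}R(I\setminus\{i\})\ge(|I|-1)R(I).$$
Thus $\sum_i(Z-Z_i)\le Z$.

Suppose the lemma fails. Then there is $s\ge0$ with $6s+3u/N<\Delta$ such that the set $A=\{\hat\Delta+\hat{\mathcal M}\le s\}$ has probability greater than $e^{-u}$. By inner regularity we may shrink $A$ to a set with the same property that is compact in the product topology. The Hamming distance $H$ from $D$ to $A$ is then measurable.

Since $\mathbb P(Z\le2Ns)>e^{-u}$, the self-bounding tail inequality yields
$$\mathbb EZ\le2Ns+\sqrt{2u\,\mathbb EZ}\le2Ns+\tfrac12\mathbb EZ+u .$$
As $u\ge\ln2>\frac12$, the variance bound gives $(\mathbb EZ^2)^{1/2}\le\mathbb EZ+\frac12\le4Ns+3u$. Therefore
$$(\mathbb E\hat{\mathcal M}^2)^{1/2}\le2s+\frac{3u}{2N}.$$
Likewise, $\mathbb P(H=0)>e^{-u}$ and bounded differences give $(\mathbb EH)^2\le Nu/2$. Hence $\mathbb EH^2\le Nu/2+N/4\le k^2$.

Apply Equation 5 with $D'$ a nearest point of $A$. This gives $\hat\Delta(D)\le(1+H/k)(s+\hat{\mathcal M}(D))$. By the Cauchy–Schwarz inequality,
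$$\Delta\le2\Big(3s+\frac{3u}{2N}\Big)=6s+\frac{3u}N,$$
a contradiction. $\square$

*Proof of Theorem 2.* Let $\mathcal A$ be the event $\Delta\le\hat\varepsilon$, which has probability at least $1-\gamma$. The second inequality in Equation 2 and the symmetry of $W$ give
$$\big|\mathbb E_gh_\Omega(cW/\sqrt2)-\mathbb E_gh_\Omega(W/\sqrt2)\big|\le|c-1|\,\hat{\mathcal G}.$$
Also $|\sqrt{1\pm2^{-l}}-1|\le2^{-l}$. Apply Theorem 1 with constant regularisers. On $\mathcal A$, for every real $x$,
$$\big|\mathbb E(\Phi-x)_+-\mathbb E_g(\Phi^*-x)_+\big|\le\hat\rho.\tag{6}$$
Here $x\mapsto\mathbb E(\Phi-x)_+$ is a deterministic function, determined by the law of $\Phi$.

For $y>0$, the function $v\mapsto[(v-x)_+-(v-x-y)_+]/y$ lies between the indicators of $v>x+y$ and $v>x$. So Equation 6 implies
$$\mathbb P(\Phi>x+y)\le\mathbb P_g(\Phi^*>x)+2\hat\rho/y,$$
and the same with the two laws exchanged. Take $y=2\hat\rho/t$. On $\mathcal A$, for all $\alpha,t>0$ with $\alpha+t<1$,
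$$Q(\alpha+t)\le\hat Q(\alpha)+2\hat\rho/t,\qquad \hat Q(\alpha+t)\le Q(\alpha)+2\hat\rho/t.$$

*(a)* The first inequality shows that $\hat B(\delta)\ge Q(\delta-\gamma)$ on $\mathcal A$. The event $\Phi>Q(\delta-\gamma)$ has probability at most $\delta-\gamma$. A union bound proves (a), and requires no independence between these events.

*(b)* The lower bound follows from $Q(\delta-\gamma)\ge Q(\delta)$. For the upper bound, let $s$ be the supremum of the standard deviations of $W(f)/\sqrt2$ given the data. Then $\Phi^*$ is $s$-Lipschitz in $g$, and $\hat Q(\alpha)\ge sz_\alpha\ge0$ for $\alpha<\frac12$. Gaussian isoperimetry gives
$$\hat Q(\alpha')\le\frac{z_{\alpha'}}{z_\alpha}\hat Q(\alpha)\qquad(\alpha'<\alpha<\tfrac12).$$
Integrating over quantile levels, and using $\hat Q(\alpha')\le\hat Q(\alpha)$ for $\alpha'\ge\alpha$, also gives $\hat{\mathcal G}\le(1+1/z_\alpha)\hat Q(\alpha)$.

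Put $\eta=\theta/(3+\theta)$. Choose $0<t<\delta/2$ so that $\alpha=\delta+t<\frac12$ and $z_{\delta-2t}/z_\alpha\le1+\eta$. Then choose $l$ so that $2^{1-l}(1+1/z_\alpha)/t\le\eta$. Set $\gamma_0=t$ and $C_0=2(l+2)/t$. These choices depend only on $\delta$ and $\theta$, and they ensure
$$2\hat\rho/t\le\eta\,\hat Q(\alpha)+C_0\hat\varepsilon .$$
On $\mathcal A$, the second quantile inequality now gives $(1-\eta)\hat Q(\alpha)\le Q(\delta)+C_0\hat\varepsilon$. For $\gamma\le t$ it follows that
$$\hat B(\delta)\le\hat Q(\delta-2t)+\frac{2\hat\rho}t\le(1+2\eta)\hat Q(\alpha)+C_0\hat\varepsilon\le(1+\theta)Q(\delta)+(2+\theta)C_0\hat\varepsilon,$$
because $(1+2\eta)/(1-\eta)=1+\theta$. $\square$

## B PROOF OF COROLLARY 1

*Proof.* Equation 6 with $x=0$ gives $\mathbb E\Phi\le\hat{\mathcal G}+\hat\rho$ on $\mathcal A$. For every fixed $f$ we have $L^{\mathcal E}(\hat f)\le\hat L^{\mathcal E}(f)+\Phi$. Taking expectations proves (a).

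Replacing the sample of one domain changes $\Phi$ by at most $1/n$. Hence $Q(\alpha)\le\mathbb E\Phi+\sqrt{\ln(1/\alpha)/(2n)}$, and $\alpha=\delta/2$ proves (b).

For (c), put $t=\sqrt{\ln(4/\delta)/(2n)}$. The $i$th examples of the $n$ domains form an i.i.d. sample from $\mu$. Averaging over $i$ and symmetrising gives $\mathbb E\Phi\le2\mathbb E\hat{\mathcal R}_n$. Since $\delta'-\gamma\ge\delta/4$,
$$Q(\delta'-\gamma)\le2\mathbb E\hat{\mathcal R}_n+t.$$
Deleting one summand from the definition of $\hat{\mathcal R}_n$ lowers it by an amount in $[0,1/(2n)]$. Bounded differences then shows that $\mathbb E\hat{\mathcal R}_n\le\hat{\mathcal R}_n+t$ except with probability $(\delta/4)^4$. Outside this exception and on $\mathcal A$, both entries of the minimum are at least $Q(\delta'-\gamma)$. The total failure probability is at most $(\delta'-\gamma)+\gamma+(\delta/4)^4=\delta$. $\square$

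## C PROOF OF THEOREM 3

**Lemma 2.** *Let $\tau:\mathcal F\to\mathcal F$ take at most $K$ values. It may depend on the data, provided that permuting the domains leaves it unchanged. Put $\lambda=\ln(2K)$, $b=\max_{i\le2N}\|D_i\|$ and $\omega=\mathbb E\|W-W\circ\tau\|$. Then*
$$\mathbb E[\hat\Delta+\hat{\mathcal M}]\le4\omega+\mathbb E[b]\Big(6(\lambda/N)^{3/4}+\frac{\sqrt{2\lambda k}}N\Big).$$

*Proof.* Samples with $b=0$ contribute nothing, so assume $b>0$. The value $h_\Omega(x\circ\tau)$ equals $h_{\Omega'}(x)$ computed on the range of $\tau$, where $\Omega'(f')=\inf_{\tau(f)=f'}\Omega(f)$. For $\beta>0$ define
$$S(x)=\frac1\beta\ln\Big(1+\sum_{f'\in\tau(\mathcal F)}e^{\beta(x(f')-\Omega'(f'))}\Big).$$
Then $0\le S(x)-h_\Omega(x\circ\tau)\le\lambda/\beta$.

The fourth derivative of $S$ in a direction $v$ is $\beta^3$ times the fourth cumulant of a variable bounded by $\|v\|$. Its absolute value is therefore at most $4\beta^3\|v\|^4$. Signs and standard Gaussians share their first three moments, and their fourth moments are 1 and 3. By Taylor's theorem, replacing the signs in $V$ one at a time by Gaussians changes $\mathbb ES$ by at most $\frac23\beta^3b^4/N^3$ in total.

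On the range of $\tau$, the covariance of the resulting Gaussian vector differs entrywise from that of $W$ by at most
$$\Gamma=\frac1{N^2}\max_{f,f'\in\tau(\mathcal F)}\Big|\sum_{i=1}^N\big(D_i(f)D_i(f')-D_{N+i}(f)D_{N+i}(f')\big)\Big|.$$
Along a linear interpolation of covariances, the derivative of $\mathbb ES$ is half the inner product of the covariance difference with the expected Hessian. The absolute entries of the Hessian of $S$ sum to at most $2\beta$, so this step costs at most $\beta\Gamma$. None of these estimates depends on $\Omega$. Therefore
$$\hat\Delta\le\mathbb E_\sigma\|V-V\circ\tau\|+\mathbb E_g\|W-W\circ\tau\|+\frac\lambda\beta+\frac{2\beta^3b^4}{3N^3}+\beta\Gamma.\tag{7}$$
Massart's lemma bounds the expected maximum of $J$ Rademacher sums with coefficient norms at most $a$ by $a\sqrt{2\ln J}$. Together with Jensen's inequality, it gives
$$\hat{\mathcal M}\le\mathbb E_\sigma\|V-V\circ\tau\|+\frac{b\sqrt{2\lambda k}}N.\tag{8}$$
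Equations 7 and 8 hold for every sample and every $\tau$ with at most $K$ values.

Now swap pair $i$ with pair $N+i$ with probability one half, independently for each $i$. This preserves $b$, $\tau$ and the law of the data, and it attaches random signs to the summands of $\Gamma$. By Massart's lemma, the average of $\Gamma$ over swaps is at most
$$2b^2N^{-3/2}\sqrt{2\ln(2K^2)}\le4b^2N^{-3/2}\sqrt\lambda .$$
Take $\beta=(\lambda N^3)^{1/4}/b$. The last three terms of Equation 7 then average to at most $6b(\lambda/N)^{3/4}$.

Finally, Jensen's inequality applied to $|g_i|$, and the symmetry between the halves, give $\mathbb E\|V-V\circ\tau\|\le\sqrt{\pi/2}\,\omega$. Since $1+2\sqrt{\pi/2}<4$, the lemma follows. $\square$

*Proof of Theorem 3(a).* By (20), a $[0,1]$-valued class of pseudo-dimension at most $d$ has $L_1(P)$ packing number at most $e(d+1)(2e/r)^d$ at radius $r$, for every $P$. Let $P$ be the empirical distribution of all $mn$ examples and take $r=n^{-2}$. Build a maximal packing greedily in a fixed enumeration of $\mathcal F$. Let $\tau(f)$ be its first element within distance $r$ of $f$.

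This map is invariant under permutations of the domains, and $\lambda=O(d\ln n)$. Moreover, $|\hat L_{p_j}(f)-\hat L_{p_j}(\tau(f))|\le1/n$ for every $j$, so $\omega\le1/n$. As $k\le3\sqrt{Nu}$, Lemma 2 gives
$$\mathbb E\hat\varepsilon\le C\Big[\mathbb E[b]\Big(\frac{d\ln n+u}n\Big)^{3/4}+\frac un\Big].\tag{9}$$
The claim follows from $b\le\frac12$. $\square$

*Proof of Theorem 3(b).* Since $\gamma\to0$, Theorem 2(b) reduces the claim to showing that $Q(\delta)>0$ eventually and $\mathbb E\hat\varepsilon=o(Q(\delta))$. Note that $u=\ln(n/m)\le\ln n$.

For each $f$, the law of total variance gives
$$s_f^2:=\operatorname{Var}X_1(f)=\operatorname{Var}_pL_p(f)+\frac1m\mathbb E_p\operatorname{Var}_{z\sim p}\ell_f(z)\ \ge\ \frac1m\operatorname{Var}_\mu\ell_f .$$
If $\operatorname{Var}_\mu\ell_f>0$, then $ns_f^2\to\infty$. Since $|X_1(f)|\le1$, Lindeberg's central limit theorem gives $Q(\delta)\ge(z_\delta-o(1))s_f/\sqrt n$. Thus, for some $c>0$ and all large $n$, we have $Q(\delta)\ge c(mn)^{-1/2}$. If $m$ is bounded or some risk varies across domains, we also have $Q(\delta)\ge cn^{-1/2}$.

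*Finite pseudo-dimension.* If some risk varies, part (a) suffices. Otherwise $L_p=L^{\mathcal E}$ almost surely, so $b\le\max_j\|L_{p_j}-\hat L_{p_j}\|$. Given $p_j$, this norm has mean $O(\sqrt{d/m})$, by the packing bound above and Dudley's entropy integral (19). It has bounded differences $1/m$. Hence $\mathbb Eb=O(\sqrt{(d+\ln n)/m})$, and Equation 9 gives
$$\sqrt{mn}\;\mathbb E\hat\varepsilon=O\Big(\frac{(\ln n)^{5/4}}{n^{1/4}}+\sqrt{\frac mn}\,\ln\frac nm\Big)\to0 .$$

*Donsker classes.* We use the following form of multiplier equicontinuity (19, Lemmas 2.3.11 and 2.9.1). For a bounded Donsker class and every $\eta>0$, there is a fixed map $\tau$ with finite range such that
$$\limsup_{N\to\infty}\ \mathbb E\sup_f\Big|\frac1{\sqrt N}\sum_{i=1}^Ng_i\big(r_f(z_i)-\mathbb E_\mu r_f\big)\Big|\le\eta,$$
where $r_f=\ell_f-\ell_{\tau(f)}$ and the $z_i$ are i.i.d. from $\mu$.

The vector $\sqrt N(W-W\circ\tau)$ is an average of $2m$ processes with this law, one for each position within a pair of domain samples. The triangle inequality gives $\limsup\sqrt N\omega\le\eta$, uniformly in $m$. With $K$ fixed and $u\le\ln n$, the other terms in Lemma 2 are $o(N^{-1/2})$, as is $u/N$. Since $\eta$ is arbitrary, $\mathbb E\hat\varepsilon=o(n^{-1/2})=o(Q(\delta))$. $\square$

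## D PROOF OF PROPOSITION 1

*Proof.* Take inputs in $\{0,1\}$, the constant label $0$, the single model $f(x)=x$ and the zero-one loss. In $\mathcal E_0$ every domain is uniform. The gap $\Phi_0=\frac12-\hat L^{\mathcal E}(f)$ is then symmetric, and Hoeffding's inequality gives the stated bound on $Q(\delta)$.

In $\mathcal E_1$, a domain is the point mass at $1$ with probability $1/(4n)$, and is uniform otherwise. The risk is $\frac12+\frac1{8n}$. With probability at least $\frac34$ no point mass is sampled, and conditionally on this the data have the same law as under $\mathcal E_0$. Validity under $\mathcal E_1$ therefore implies
$$\mathbb P_{\mathcal E_0}\Big(\Phi_0+\frac1{8n}>B\Big)\le\frac{4\delta}3\le\frac13 .$$
Since $\mathbb P_{\mathcal E_0}(\Phi_0\ge0)\ge\frac12$, we obtain $\mathbb P_{\mathcal E_0}\big(B\ge\frac1{8n}\big)\ge\frac12-\frac13=\frac16$. $\square$
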